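\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\rope}{\mathsf{RoPE}}
\newcommand{\dlogtime}{\mathsf{DLOGTIME}}
\newcommand{\Attn}{\mathsf{Attn}}
\newcommand{\Copy}{\mathsf{Copy}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Eval}{\mathsf{Eval}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\code}{code}

\title{The Exact Circuit Complexity of RoPE-based Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

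\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
Circuit complexity is a standard way to measure what a Transformer can compute in one forward pass. Chen, Li, Liang, Long, Shi, and Song showed that Transformers with Rotary Position Embedding ($\rope$), $\poly(n)$ precision, $O(1)$ layers, and hidden dimension $O(n)$ lie in uniform $\TC^0$. The converses known for such bounds add polynomially many padding tokens or use an arbitrarily large polynomial width. In this work, we prove that the containment is an equality with no padding and with hidden dimension $4$. The equality extends to every depth. Any threshold circuit of size $S$ and depth $D$ is computed exactly by a $\rope$-based Transformer with $4D+7$ layers, one head, hidden dimension $4$, the standard frequencies, and $\poly(S)$ bits of precision, with or without a causal mask. Hence uniform families with $O(\log^k n)$ layers recognize exactly uniform $\TC^k$, for every $k\ge0$. It follows that $O(1)$ layers can evaluate Boolean formulas, or arithmetic formulas over a fixed finite field, if and only if $\TC^0=\NC^1$, and that $O(\log n/\log\log n)$ layers suffice unconditionally. The proof stores the state of the circuit in one integer and updates all gates at once, using one layer normalization and floating-point rounding.
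\end{abstract}
\thispagestyle{empty}
\end{titlepage}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Large Language Models are built on the Transformer~\cite{vsp17}, and many of them represent word order by Rotary Position Embedding ($\rope$)~\cite{rope24}. To understand what such models can do without generating intermediate tokens, one would like to know precisely which problems a single forward pass can solve.

Upper bounds are well understood. Merrill and Sabharwal~\cite{ms23,ms23b} simulated log-precision Transformers by uniform threshold circuits of constant depth, and Chiang~\cite{chi24} raised the precision to $\poly(n)$. Chen, Li, Liang, Long, Shi, and Song~\cite[Theorem 4.8]{cll24} treated $\rope$. They proved that a $\rope$-based Transformer with $\poly(n)$ precision, $O(1)$ layers, and hidden dimension $d\le O(n)$ can be simulated in $\dlogtime$-uniform $\TC^0$. Such a model therefore cannot evaluate formulas unless $\TC^0=\NC^1$.

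Matching lower bounds have required a larger model, in which each gate of the circuit has a coordinate or a token of its own. This takes either an arbitrarily large polynomial width~\cite{llzm24} or polynomially many padding tokens~\cite{ms25,lk25,smcs26}. The closest result for $\rope$ is due to Li, Sha, Huang, Yang, and Zhou~\cite{lsh26}, who show that \emph{padded} log-precision families recognize exactly $\mathsf{L}$-uniform $\TC^0$. Without padding there is an apparent obstacle. A layer of constant width performs $O(n^2)$ arithmetic operations, while a $\TC^0$ circuit may have $n^{100}$ gates. For this reason Svete, Merrill, Cotterell, and Sabharwal~\cite[Section 1]{smcs26} consider an equivalence between unpadded Transformers and a natural circuit class unlikely. This leaves the following question:
\begin{center}
{\it Which languages exactly does a $\rope$-based Transformer recognize without padding?}
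\end{center}

We answer it for the polynomial-precision model of~\cite{cll24}. The number of arithmetic operations turns out not to be an obstacle, because a constant number of floating-point operations can advance every gate of a threshold circuit by one step.

Our argument has three parts. First, the Chinese remainder theorem packs the input sums of all gates into one integer $x$. Second, we find a polynomial $P$ such that $P(x^2)$ modulo $1$ encodes the next packed state. Third, layer normalization computes $(1+x^2/B^2)^{-1/2}$, whose digits list all the even powers of $x$ when $B$ is large. One multiplication and two roundings extract $P(x^2)$ modulo $1$ from this number.

Our contributions are the following.
\begin{itemize}
\item Every threshold circuit of size $S$ and depth $D$ is computed by an unpadded $\rope$-based Transformer with hidden dimension $4$, $4D+7$ layers, and precision $O(S^8)$. It uses only single-head attention, affine maps, and layer normalization (Theorem~\ref{thm:sim}).
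\item For every depth bound $\Delta(n)$, uniform $\rope$-based Transformers with $O(\Delta)$ layers recognize the same languages as uniform threshold circuits of depth $O(\Delta)$, whether the hidden dimension is $4$ or $\poly(n)$ (Theorem~\ref{thm:main}). The case $\Delta=1$ strengthens the main theorem of~\cite{cll24} to an equality.
\item The hypothesis $\TC^0\ne\NC^1$ in the hardness results of~\cite{cll24} is necessary, even at hidden dimension $4$. Unconditionally, formulas can be evaluated with $O(\log n/\log\log n)$ layers (Theorems~\ref{thm:iff} and~\ref{thm:sublog}).
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Section~\ref{sec:pre} fixes the models. Section~\ref{sec:complexity} proves the characterization, and Section~\ref{sec:hardness} applies it to formula evaluation. Sections~\ref{sec:conclusion} and~\ref{sec:discussion} conclude and state the limitations. Deferred proofs are in the appendix.

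\section{Related Work}\label{sec:related}

\paragraph{Complexity and Neural Networks.}
Li, Liu, Zhou, and Ma~\cite{llzm24} obtain non-uniform $\TC^0$ from log-precision Transformers of polynomial width. Merrill and Sabharwal~\cite{ms25} obtain uniform $\TC^k$ from average-hard attention with polynomial padding and $O(\log^k n)$ loops. London and Kanade~\cite{lk25} treat padded softmax attention, Svete et al.~\cite{smcs26} reduce the width of padded models to a constant, and Li et al.~\cite{lsh26} cover the standard rotary frequencies. These works use logarithmic precision and somewhat different architectures, and~\cite{ms25} uses the same weights for all lengths. We use the precision allowed in~\cite{chi24,cll24}, and our weights depend uniformly on the length, as in~\cite{lk25,smcs26,lsh26}. To our knowledge, ours is the first characterization of $\TC^0$ or $\TC^k$ by Transformers with neither padding nor growing width.

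\paragraph{Limitations of Transformers.}
At low precision, unpadded models are much weaker. Jerad, Svete, Li, and Cotterell~\cite{jslc26} characterize fixed-precision $\rope$ with periodic frequencies by a fragment of temporal logic. Li et al.~\cite{lsh26} show that algebraic frequencies add no regular languages to fixed-precision causal models. At constant width and logarithmic precision, unpadded Transformers are conjectured to miss part of $\TC^0$; see~\cite{ast26}. Our theorem shows that there is no such gap for uniform families at polynomial precision.

\paragraph{Computing with Long Numbers.}
Several of our ingredients are known. Evaluating a polynomial in $O(1)$ operations, by reading digits of a power series in a huge base, is an idea of Bshouty; see~\cite{lz08}. That method divides by an input-dependent integer, and we use layer normalization in its place. Lifting a congruence from $q$ to $q^K$ by a polynomial is the modulus amplification of Toda~\cite{tod91} and Beigel and Tarui~\cite{bt94}. Volkov~\cite{vol16} generates the uniform $\TC^0$ functions from finitely many operations on long integers. His basis includes bitwise conjunction, which is not an operation of our model. Rounding to an integer by adding and subtracting a large constant is folklore, and the effect of rounding on expressivity is studied in~\cite{llzm24,pph26}. Finally, Li et al.~\cite{lsh26} identify positions by attending to the first token, applying Mahler's bound on $\pi$, and using a lookup table. Lemma~\ref{lem:label} uses the same idea, and we then perform the lookup in constant width.

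\section{Preliminary}\label{sec:pre}

Section~\ref{sec:notation} lists our notation. Sections~\ref{sec:circuit}, \ref{sec:float}, and~\ref{sec:blocks} describe circuits, floating-point arithmetic, and Transformers, in that order.

\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. The $k$-th standard basis column vector is $e_k$, and $\mathbf{1}[\cdot]$ is the indicator of a condition. For a real number $z$, we write $\|z\|$ for the distance from $z$ to the nearest integer. Inputs are words $w=w_1\cdots w_n$, with $n\ge1$, over a fixed alphabet $\Sigma=[s]$.

\subsection{Circuit Complexity}\label{sec:circuit}

Throughout, $\TC^0$ and $\NC^1$ are $\dlogtime$-uniform~\cite{bis90}.

\begin{fact}[\cite{bis90,hab02}]\label{fact:tc}
The $\TC^0$ functions are closed under composition and under polynomially many parallel applications. They include comparison, division with remainder, iterated addition, and iterated multiplication of binary integers.
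\end{fact}

\begin{definition}[Threshold circuit]\label{def:circuit}
A threshold circuit on $\Sigma^n$ of size $S$ is an acyclic graph on the nodes $[S]$. For each $(i,\sigma)\in[n]\times\Sigma$ there is one input node, with value $\mathbf 1[w_i=\sigma]$. Every other node $g$ is a gate. It has a set $I_g\subseteq[S]$ of predecessors and a set $T_g\subseteq\{0,\dots,S\}$, and its value is $v_g=\mathbf 1[\sum_{h\in I_g}v_h\in T_g]$. One gate is the output. A description of the circuit lists these data and an upper bound $D\ge1$ on the depth, in unary.
\end{definition}

These gates include $\mathsf{AND}$, $\mathsf{OR}$, $\mathsf{NOT}$, and $\mathsf{MAJORITY}$. Conversely, each of them has a polynomial-size, constant-depth circuit over those four.

\begin{definition}[Depth classes]
A family of circuits is uniform if a $\TC^0$ function maps $1^n$ to the description of its $n$-th member. In particular, it has polynomial size. For a function $\Delta(n)\ge1$, the class $\TC[\Delta]$ consists of the languages recognized by uniform families with $D=O(\Delta(n))$.
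\end{definition}

\begin{remark}\label{rem:classes}
One level of a described circuit can be evaluated in $\TC^0$, so $\TC[1]=\TC^0$. For $k\ge1$, the class $\TC[\log^k n]$ lies between $\mathsf{FO}$-uniform and $\mathsf L$-uniform $\TC^k$. These two coincide~\cite{ms25}, and we call the class $\TC^k$. The usual tableau circuits give $\bigcup_k\TC[n^k]=\mathsf P$.
\end{remark}

\subsection{Floating-Point Numbers}\label{sec:float}

We use the number system of~\cite{chi24,cll24}.

\begin{definition}[Floating-point arithmetic]
The set $\F_p$ consists of $0$ and the numbers $a2^e$, where $a,e$ are integers with $2^{p-1}\le|a|<2^p$ and $-2^p\le e<2^p$. A product, a quotient, or a sum of any number of terms is computed exactly and then rounded to the nearest element of $\F_p$, with ties going to even $a$. Undefined operations return $0$. We put $u:=2^{-p}$.
\end{definition}

Rounding commutes with negation. Within the exponent range, its relative error is at most $u$.

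\begin{fact}[Operations in $\TC^0$]\label{fact:float}
With $p$ given in unary, the operations above and comparison are in $\TC^0$. There are also $\TC^0$ routines that compute $\sqrt x$ with relative error $O(u)$, compute $\exp(x)$ with relative error $O(u)$ for $|x|\le2^{p/2}$, and compute $\sin x$ and $\cos x$ with absolute error $O(u)$ for $|x|\le p$.
\end{fact}

Apart from sine and cosine, this is~\cite[Lemmas 10--12]{chi24}. For those two, truncate $x$ to $2p$ fractional bits and sum the Taylor series up to degree $6p$ using Fact~\ref{fact:tc}; compare~\cite[Lemma 4.1]{cll24}. We fix any routines with these properties. Their values outside the stated ranges will not matter.

\subsection{Transformer Blocks}\label{sec:blocks}

The blocks are those of~\cite{cll24}, with an optional causal mask. The state is a matrix $X\in\F_p^{(n+1)\times d}$ with rows $X_0,\dots,X_n$, where $d$ is even. Position $i$ sees the set $V_i=\{0,\dots,n\}$ without a mask, and $V_i=\{0,\dots,i\}$ with the causal mask.

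\begin{definition}[$\rope$ attention layer]
Given frequencies $\theta_1,\dots,\theta_{d/2}\in\F_p$, let $R_t$ be the block-diagonal matrix whose $k$-th block is the plane rotation by $t\theta_k$. For weights $W_Q,W_K,W_V\in\F_p^{d\times d}$, put
\[
A_{i,j}:=\exp(X_iW_QR_{j-i}W_K^\top X_j^\top),\qquad
\Attn(X)_i:=\frac{\sum_{j\in V_i}A_{i,j}X_jW_V}{\sum_{j\in V_i}A_{i,j}}.
\]
All operations are performed in $\F_p$, and the division comes last.
\end{definition}

The standard frequencies~\cite{rope24} are $\theta_k=10000^{-2(k-1)/d}$, rounded to $\F_p$. Our construction uses only that $\theta_1=1$.

\begin{definition}[Affine and normalization layers]
An affine layer maps each row $x$ to $Wx+b$, where the bias is added after $Wx$ has been computed. Layer normalization maps each row $x$ to $(x-\mu)/\sqrt{\rho}$, where $\mu=\sum_kx_k/d$ and $\rho=\sum_k(x_k-\mu)^2/d$.
\end{definition}

\begin{definition}[Multi-layer $\rope$-based Transformer]\label{def:tf}
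An $m$-layer Transformer is a map
\[
g_m\circ\Attn_m\circ\dots\circ g_1\circ\Attn_1\circ g_0 .
\]
Each $g_l$ is given by a parameter string, and one $\TC^0$ function, fixed for the family, computes $g_l(X)$ from this string and $X$. The Transformer is \emph{plain} if each $g_l$ is a single affine layer or a single layer normalization.

On input $w$, we put a start symbol $w_0=0$ in front and set $X_i=E(w_i)$, for an embedding $E:\{0\}\cup\Sigma\to\F_p^d$. The output is the first entry of row $n$ after the last layer. The word is accepted if the output is positive.
\end{definition}

General maps $g_l$ are allowed in~\cite{cll24}, and we allow them in the upper bound. They would make a converse trivial, so our lower bound uses plain Transformers only.

\begin{definition}[Transformer classes]
A family of Transformers is uniform if a $\TC^0$ function maps $1^n$ to the description of its $n$-th member. The description consists of $p$ in unary, the embedding, the frequencies, and the list of layers. In particular $m,d,p\le\poly(n)$. The class $\rope[\Delta]$ consists of the languages recognized by uniform families with $m=O(\Delta(n))$. Its subclass $\rope_4[\Delta]$ requires plain Transformers with $d=4$ and the standard frequencies.
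\end{definition}

\section{Complexity of \texorpdfstring{$\rope$}{RoPE}-based Transformers}\label{sec:complexity}

We build the simulation one component at a time. Section~\ref{sec:int} sets the parameters and explains how a row stores an integer. Section~\ref{sec:attn} gives the three uses of attention. Section~\ref{sec:poly} evaluates an arbitrary polynomial modulo $1$ in four layers, and Section~\ref{sec:level} shows that one such evaluation advances a whole circuit. Section~\ref{sec:sim} assembles the layers, and Section~\ref{sec:main} proves the main result.

\subsection{Representing Integers}\label{sec:int}

In the construction, $d=4$, $\theta_1=1$, and $W_V=I$. Every statement holds for both masks.

Let $\delta$ be the largest power of two that is at most $(2n)^{-85}$. Let $\zeta$ be the largest power of two that is at most $\delta/(4s)$, and let $L:=4/(\zeta\delta^3)$. Two further parameters are chosen in Section~\ref{sec:level}: a power of two $H\ge2L$ and an integer $r\ge n$. From them we define the powers of two
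\begin{equation}\label{eq:param}
U:=4H^2,\qquad B:=U^{2r+1},\qquad Y:=4B^2,\qquad G:=HY^{r+1}.
\end{equation}
The precision is any integer
\begin{equation}\label{eq:prec}
p\ge p_0:=2\log G+c_0 ,
\end{equation}
where $c_0$ is a sufficiently large integer constant. The constants hidden in our error terms depend only on the routines of Fact~\ref{fact:float}. Since $uG^2\le2^{-c_0}$, an error $O(uG^2)$ is smaller than any constant we need. We also have $n\le p$ and $8/\delta\le H\le2^{p/4}$.

\begin{definition}[Holding an integer]
A row \emph{holds} the integer $x$ if $|x|\le H$ and the row equals $(k_1,k_2,1,0)$, where $k_1,k_2$ are integers with $|k_1|\le G$, $H|k_2|\le G$, and $x=k_1-Hk_2$.
\end{definition}

Let $C:=3\cdot2^{p-2}$. For $a_1,a_2,a_1',a_2'\in\F_p$, let $\Round[a_1,a_2;a_1',a_2']$ be the affine layer whose matrix has rows $(a_1,a_2,C,0)$, $(a_1',a_2',C,0)$, $0$, $0$, and whose bias is $(-C,-C,1,0)$.

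\begin{lemma}[Rounding to integers]\label{lem:round}
Suppose that $|a_1y_1|+|a_2y_2|$ and $|a_1'y_1|+|a_2'y_2|$ are at most $M\le2^{p-4}$. Then this layer maps $(y_1,y_2,1,y_4)$ to $(k,k',1,0)$, where $k$ and $k'$ are integers within $1/2+uM$ of $a_1y_1+a_2y_2$ and $a_1'y_1+a_2'y_2$, respectively.
\end{lemma}
\begin{proof}
Let $t$ be the exact sum of the rounded products $a_1y_1$ and $a_2y_2$. It is within $uM$ of $a_1y_1+a_2y_2$, and $|t|\le2^{p-3}$. So $t+C$ lies between $2^{p-1}$ and $2^p$, where the elements of $\F_p$ are exactly the integers. It is rounded to $k+C$ for an integer $k$ with $|k-t|\le1/2$. Adding the bias gives $k$ without error. The second coordinate is treated in the same way.
\end{proof}

\subsection{Computing with \texorpdfstring{$\rope$}{RoPE}-based Attention}\label{sec:attn}

If the third column of $X$ consists of ones, attention preserves it exactly, because the numerator and the denominator are then the same floating-point number. We use this whenever we apply Lemma~\ref{lem:round} after attention.

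The model has no residual connections, so we need an attention layer that leaves the rows almost unchanged. Let $\kappa:=16p/\delta$, and let $\Copy$ be the attention layer with $W_Q=\kappa e_3e_1^\top$ and $W_K=e_3e_1^\top$.

\begin{lemma}[Copying, proved in Appendix~\ref{app:missing}]\label{lem:copy}
Suppose that all entries of $X$ have absolute value at most $2^p$, and that for some $a\in[1,2]$ we have $|X_{j,3}-a|\le a\delta/4$ for all $j$. Then $\Copy(X)_{i,k}=X_{i,k}+O(u(|X_{i,k}|+1))$ for all $i,k$.
\end{lemma}

Our embedding is $E(\sigma):=(\mathbf 1[\sigma=0],\sigma,1,0)$. It depends on neither the position nor the length. The first layer recovers the position from the rotations.

\begin{lemma}[Labelling, proved in Appendix~\ref{app:label}]\label{lem:label}
There are distinct positive integers $\ell(i,\sigma)$, for $(i,\sigma)\in\{(0,0)\}\cup([n]\times\Sigma)$, and one plain layer after which row $i$ holds $\ell(i,w_i)$, for every $w\in\Sigma^n$ and every $i$.
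\end{lemma}

\begin{lemma}[Summation, proved in Appendix~\ref{app:missing}]\label{lem:sum}
There is one plain layer with the following property. If each row $j$ holds an integer $x_j$ with $(n+1)|x_j|\le H/2$, then afterwards every row holds an integer, and row $n$ holds $\sum_{j=0}^nx_j$.
\end{lemma}

The construction returns to integer rows at least once in every four layers. Hence every nonzero intermediate value has an exponent of absolute value $O(\kappa)$. This is far below $2^p$, so there is no overflow or underflow.

\subsection{Computing Polynomials by Layer Normalization}\label{sec:poly}

Let $\lambda_l:=(-1)^l\binom{2l}{l}$. For $|x|\le H$, the binomial series gives
\begin{equation}\label{eq:series}
\varphi(x):=(1+x^2/B^2)^{-1/2}=\sum_{l\ge0}\lambda_lx^{2l}Y^{-l},\qquad\text{where }|\lambda_lx^{2l}|\le U^l .
\end{equation}
For a real polynomial $P(t)=\sum_{k=0}^r\beta_kt^k$, define
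\[
\gamma_k:=\lfloor B\beta_k/\lambda_k\rfloor\bmod B\ \in\{0,\dots,B-1\},\qquad
\Gamma_P:=\frac1B\sum_{k=0}^r\gamma_kY^k .
\]
Multiplying $\varphi(x)$ by this one constant evaluates $P(x^2)$ modulo $1$.

\begin{lemma}[One product evaluates a polynomial]\label{lem:series}
We have $0\le H\Gamma_P\le G/2$. For every integer $x$ with $|x|\le H$,
\[
\|\Gamma_P\,\varphi(x)-P(x^2)\|\le\frac1{16H}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\Gamma_P\le\sum_{k\le r}Y^k\le Y^{r+1}/2$. For the second, \eqref{eq:series} gives
\[
\Gamma_P\,\varphi(x)=\sum_{k=0}^r\sum_{l\ge0}\frac{\gamma_k}{B}\,\lambda_lx^{2l}\,Y^{k-l}.
\]
Fix $k$ and split the inner sum into three parts.
\begin{itemize}
\item The terms with $l<k$ are integers, because $B$ divides $Y$.
\item Up to an integer, $\gamma_k/B$ is within $1/B$ of $\beta_k/\lambda_k$. Since $\lambda_kx^{2k}$ is an integer, the term $l=k$ is, up to an integer, within $U^k/B$ of $\beta_kx^{2k}$.
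\item The terms with $l>k$ have total absolute value at most $U^k\sum_{j\ge1}(U/Y)^j\le 2U^{k+1}/Y\le U^k/B$.
\end{itemize}
Summing over $k$, the distance in the statement is at most $2(r+1)U^r/B\le2/U\le1/(16H)$. Here we used $r+1\le U^r$ and $H\ge8$.
\end{proof}

\begin{lemma}[Polynomial evaluation in four layers]\label{lem:eval}
For every real polynomial $P$ of degree at most $r$, there is a block $\Eval[P]$ of four plain layers with the following property. If every row $i$ holds an integer $x_i$, then afterwards every row $i$ holds an integer $x_i'$. Moreover, $x_i'=c$ whenever $c$ is an integer with
\[
0\le c\le H/4\qquad\text{and}\qquad\|P(x_i^2)-c/H\|\le\frac1{4H}.
\]
Only the fourth layer depends on $P$.
\end{lemma}
\begin{proof}
All four attention layers are $\Copy$. We follow a row $(k_1,k_2,1,0)$ that holds $x$. The estimates apply to all rows simultaneously.

\emph{Layer 1.} By Lemma~\ref{lem:copy}, attention changes $k_1$ and $Hk_2$ by $O(uG)$. We then apply the affine map
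\[
y\mapsto\big((y_1-Hy_2)/B,\ -(y_1-Hy_2)/B,\ 1,\ -1\big).
\]
Since rounding commutes with negation, the result is exactly of the form $(t,-t,1,-1)$, with $t=x/B+O(uG)$.

\emph{Layer 2.} Attention preserves this form for the same reason, and it preserves the estimate on $t$. We apply layer normalization. The computed mean is exactly $0$, and the computed variance is $(1+O(u))(1+t^2)/2$. So all entries have absolute value at most $2$. The function $(1+t^2)^{-1/2}$ is $1$-Lipschitz, so the third entry is $\sqrt2\,\varphi(x)+O(uG)$.

\emph{Layer 3.} We have $0\le1-\varphi(x)\le H^2/B^2\le\delta/8$, and the error $O(uG)$ is also at most $\delta/8$. Hence Lemma~\ref{lem:copy} applies with $a=\sqrt2$. After attention we apply $y\mapsto(y_3,0,1,0)$.

\emph{Layer 4.} After attention the row is $(y,0,1,0)$, with $y=\sqrt2\,\varphi(x)+O(uG)$. Let $\omega\in\F_p$ be the result of rounding $\Gamma_P$ and dividing by the computed value of $\sqrt2$. Then $\omega=(1+O(u))\Gamma_P/\sqrt2$. Put $z:=\Gamma_P\varphi(x)$. By Lemma~\ref{lem:series}, $0\le Hz\le G/2$ and $H\omega y=Hz+O(uG^2)$. We apply $\Round[H\omega,0;\omega,0]$. Lemma~\ref{lem:round} with $M=G$, together with~\eqref{eq:prec}, yields a row $(k_1',k_2',1,0)$ of integers with
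\[
|k_1'-Hz|\le9/16,\qquad|k_2'-z|\le9/16 .
\]
Thus $|k_1'|\le G$ and $H|k_2'|\le G$. The integer $x':=k_1'-Hk_2'$ satisfies $|x'|\le\frac9{16}(H+1)\le H$, so the row holds $x'$.

Now let $c$ be as in the statement. By Lemma~\ref{lem:series}, $z=N+(c+\varepsilon)/H$ for an integer $N$ and some $|\varepsilon|\le5/16$. Therefore
\[
|k_1'-(HN+c)|\le\frac9{16}+\frac5{16}<1,\qquad
|k_2'-N|\le\frac9{16}+\frac14+\frac5{16H}<1 .
\]
Both differences are integers, so both vanish. Hence $x'=c$.
\end{proof}

The block begins and ends with exact integers, so errors do not accumulate when it is repeated.

\subsection{Computing a Single Level of a Circuit}\label{sec:level}

Fix a threshold circuit of size $S$ on $\Sigma^n$. For each input node $g$, set $I_g:=\{g\}$ and $T_g:=\{1\}$. Define the simultaneous update $\Phi:\{0,1\}^S\to\{0,1\}^S$ by
\[
\Phi(v)_g:=\mathbf 1\Big[\sum_{h\in I_g}v_h\in T_g\Big].
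\]
If $v$ is correct on the input nodes, then by induction $\Phi^j(v)$ is correct on all nodes of depth at most $j$.

Let $q_1<\dots<q_S$ be the smallest $S$ primes above $2S$, and let $Q$ be their product. These primes are among the first $3S$ primes, so $q_S=O(S\log S)$. For $h\in[S]$ and $v\in\{0,1\}^S$, put
\[
c_h:=\Big(\sum_{g:\,h\in I_g}(Q/q_g)^{q_g-1}\Big)\bmod Q,\qquad \code(v):=\sum_{h=1}^Sc_hv_h .
\]
Fermat's little theorem gives $c_h\equiv\mathbf 1[h\in I_g]\pmod{q_g}$. Hence
\begin{equation}\label{eq:code}
0\le\code(v)\le SQ,\qquad\code(v)\equiv\sum_{h\in I_g}v_h\pmod{q_g}\quad\text{for all }g .
\end{equation}
We can now choose the remaining parameters. Let $H$ be the least power of two with $H\ge\max\{4SQ,2L\}$, and let
\[
K:=\lceil\log(4SH)\rceil,\qquad r:=K^2q_S .
\]
Note that $r\ge S\ge ns$.

\begin{lemma}[One polynomial updates all gates]\label{lem:level}
For a vector $\tau$ of $S$ integers, let $a_g:=\lfloor\tau_gq_g^K/H\rfloor$ and
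\[
P_\tau(t):=\sum_{g=1}^S\frac{a_g}{q_g^K}\sum_{z\in T_g}\Big(1-(t-z^2)^{K(q_g-1)}\Big)^K .
\]
Then $\deg P_\tau\le r$, and for every $v\in\{0,1\}^S$,
\[
\Big\|P_\tau(\code(v)^2)-\frac1H\sum_{g=1}^S\tau_g\Phi(v)_g\Big\|\le\frac1{4H}.
\]
\end{lemma}
\begin{proof}
The degree is at most $K^2(q_S-1)$. For a prime $q$ and an integer $y$, we have
\begin{equation}\label{eq:amp}
(1-y^{K(q-1)})^K\equiv\mathbf 1[q\mid y]\pmod{q^K}.
\end{equation}
Indeed, if $q\mid y$, then $q^K\mid y^{K(q-1)}$. Otherwise $q\mid1-y^{K(q-1)}$ by Fermat's little theorem.

Let $x:=\code(v)$ and $z_g:=\sum_{h\in I_g}v_h$, and take $z\in\{0,\dots,S\}$. By~\eqref{eq:code}, $q_g$ divides $x^2-z^2$ if and only if it divides $z_g-z$ or $z_g+z$. Both numbers have absolute value at most $2S<q_g$, so this happens if and only if $z=z_g$. By~\eqref{eq:amp}, the inner sum in $P_\tau(x^2)$ is therefore an integer congruent to $\Phi(v)_g$ modulo $q_g^K$. It follows that
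\[
P_\tau(x^2)\equiv\sum_{g=1}^S\frac{a_g}{q_g^K}\,\Phi(v)_g\pmod 1 .
\]
Finally, $|a_g/q_g^K-\tau_g/H|\le2^{-K}\le1/(4SH)$ for each $g$.
\end{proof}

For $\tau=(c_1,\dots,c_S)$, the sum $\sum_g\tau_g\Phi(v)_g$ is $\code(\Phi(v))$. The new state thus has the same encoding as the old one, and the precision need not grow with the depth.

\subsection{Computing Multi-level Circuits}\label{sec:sim}

\begin{theorem}[Simulation in hidden dimension $4$]\label{thm:sim}
Let $\mathcal C$ be a threshold circuit on $\Sigma^n$ of size $S$ and depth at most $D$. There is $p_0=O(S^8)$ such that the following holds for every $p\ge p_0$, for $\theta_1=1$ and any $\theta_2\in\F_p$, and for either mask.
\begin{itemize}
\item Part 1. A plain $\rope$-based Transformer with precision $p$, hidden dimension $4$, and $4D+7$ layers outputs exactly $\mathcal C(w)$ on every $w\in\Sigma^n$. At most nine of its layers are distinct.
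\item Part 2. Its description is computed by a $\TC^0$ function from the description of $\mathcal C$, $1^p$, and $\theta_2$. So is $1^{p_0}$, from the description of $\mathcal C$ alone.
\end{itemize}
\end{theorem}
\begin{proof}
We use the parameters of Section~\ref{sec:level}. Both $\log H$ and $K$ are $O(S\log S)$, so $r=O(S^3\log^3S)$. By~\eqref{eq:param} and~\eqref{eq:prec}, $p_0=O(r^2\log H)=O(S^7\log^7S)=O(S^8)$.

\emph{Part 1.} The $ns+1$ labels of Lemma~\ref{lem:label} are distinct and positive, so their squares are distinct. Write $c_{(i,\sigma)}$ for the number $c_h$ of the input node $h=(i,\sigma)$, and set $c_{(0,0)}:=0$. Lagrange interpolation gives a rational polynomial $P_{\mathrm{in}}$ of degree at most $ns\le r$ with
\[
P_{\mathrm{in}}(\ell(i,\sigma)^2)=c_{(i,\sigma)}/H .
\]
Let $v\in\{0,1\}^S$ agree with $w$ on the input nodes and vanish elsewhere. We take $g_0$ to be the identity and stack the following layers.
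\begin{enumerate}
\item The layer of Lemma~\ref{lem:label}. Row $i$ now holds $\ell(i,w_i)$.
\item The block $\Eval[P_{\mathrm{in}}]$. Since $0\le c_{(i,\sigma)}<Q\le H/4$, row $i$ now holds $c_{(i,w_i)}$.
\item The layer of Lemma~\ref{lem:sum}, which applies because $(n+1)Q\le2SQ\le H/2$. Row $n$ now holds $\code(v)$.
\item $D-1$ copies of $\Eval[P_\tau]$ with $\tau=(c_1,\dots,c_S)$. All codes lie in $[0,H/4]$. By Lemmas~\ref{lem:eval} and~\ref{lem:level}, row $n$ holds $\code(\Phi^j(v))$ after $j$ copies.
\item The block $\Eval[P_\tau]$, where $\tau$ is the indicator vector of the output gate. By the same lemmas, row $n$ now holds the output coordinate of $\Phi^D(v)$, which is $\mathcal C(w)$.
\item The layer $\Copy$ followed by $\Round[1,-H;0,0]$. By Lemmas~\ref{lem:copy} and~\ref{lem:round}, the output is an integer within $1/2+O(uG)<1$ of $\mathcal C(w)$. So it equals $\mathcal C(w)$.
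\end{enumerate}
After each of the first five steps, every row holds some integer, so the lemmas apply under both masks. The number of layers is $1+4+1+4(D-1)+4+1=4D+7$. The three kinds of $\Eval$ block share their first three layers, which leaves at most nine distinct layers.

\emph{Part 2.} We use Fact~\ref{fact:tc}. The primes $q_g$ have polynomial magnitude and are found by parallel trial division and counting. The numbers $\delta,\zeta,L,Q,c_h,H,K,r,B,Y,G,p_0,a_g,\kappa,C$ have $\poly(S,p)$ bits. They result from a constant number of rounds of comparisons, iterated sums, iterated products, and divisions. Each label is obtained by running the first layer on a constant word, using Fact~\ref{fact:float}.

The polynomials $P_\tau$ and $P_{\mathrm{in}}$ are given by explicit formulas of constant nesting depth in sums and products of polynomially many terms. After clearing denominators, we obtain their coefficients by evaluating them at a sufficiently large power of two and reading off the signed digits. The numbers $\gamma_k$, $\Gamma_P$, and $\omega$ take a constant number of further rounds. It remains to list the nine layers in the order above. The number of rounds does not depend on $S$ or $D$.
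\end{proof}

\subsection{Main Result: Exact Circuit Complexity of \texorpdfstring{$\rope$}{RoPE}-based Transformers}\label{sec:main}

The opposite direction is the argument of~\cite{chi24,cll24}, applied to polynomial width and arbitrary depth.

\begin{lemma}[Upper bound, proved in Appendix~\ref{app:missing}]\label{lem:upper}
For every $\Delta(n)\ge1$ and either mask, $\rope[\Delta]\subseteq\TC[\Delta]$. This remains true if polynomially many padding symbols are appended to the input.
\end{lemma}

\begin{theorem}[Main result]\label{thm:main}
For every function $\Delta(n)\ge1$, with or without the causal mask,
\[
\rope_4[\Delta]=\rope[\Delta]=\TC[\Delta].
\]
In particular, uniform $\rope$-based Transformers with $\poly(n)$ precision recognize exactly $\TC^0$ with $O(1)$ layers, exactly $\TC^k$ with $O(\log^kn)$ layers, and exactly $\mathsf P$ with $\poly(n)$ layers. In each case hidden dimension $4$ suffices, and polynomial padding adds no languages.
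\end{theorem}
\begin{proof}
We have $\rope_4[\Delta]\subseteq\rope[\Delta]$ by definition, and $\rope[\Delta]\subseteq\TC[\Delta]$ by Lemma~\ref{lem:upper}. Now take a uniform circuit family with depth bound $D=O(\Delta(n))$. Apply Theorem~\ref{thm:sim} to each member, with $p=p_0$ and the standard frequencies. By Part 1, the resulting plain Transformers recognize the same language with $4D+7=O(\Delta(n))$ layers. By Part 2 and closure under composition, they form a uniform family. Hence $\TC[\Delta]\subseteq\rope_4[\Delta]$. The remaining claims follow from Remark~\ref{rem:classes} and Lemma~\ref{lem:upper}.
\end{proof}

With padding, logarithmic and polynomial precision have the same power~\cite{ms25,smcs26}. Without padding, the precision in Theorem~\ref{thm:sim} cannot be replaced by any fixed polynomial in $n$.

\begin{proposition}[No fixed polynomial precision suffices]\label{prop:count}
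For every integer $k\ge1$, some binary language has non-uniform depth-two circuits of size $O(n^{4k+1})$, but is not recognized by any family of plain Transformers with $m,d,p=O(n^k)$, uniform or not.
\end{proposition}
\begin{proof}
Such a Transformer is specified by $O(md^2p)=O(n^{4k})$ bits. Distinct sets of monotone terms of width $4k+1$ define distinct DNFs, and there are $2^{\binom n{4k+1}}$ such sets. So for every large $n$, one of these DNFs is computed by no plain Transformer specified by at most $n^{4k+1/2}$ bits. Choose one for each such $n$.
\end{proof}

\section{Hardness}\label{sec:hardness}

We return to the two problems considered in~\cite{cll24}. Sections~\ref{sec:arith} and~\ref{sec:bool} define them, and Section~\ref{sec:hardres} gives the consequences of Theorem~\ref{thm:main}.

\subsection{Arithmetic Formula Evaluation Problem}\label{sec:arith}

\begin{definition}[see~\cite{bcgr92}]\label{def:arith}
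Fix a finite field. An instance is a fully parenthesized formula built from field elements, variables, $+$, $-$, and $\times$, together with values for the variables. The question is whether the formula evaluates to $1$.
\end{definition}

The complexity of this problem depends on the underlying ring. We make no claim about infinite rings.

\subsection{Boolean Formula Value Problem}\label{sec:bool}

\begin{definition}[see~\cite{bus87}]\label{def:bool}
An instance is a fully parenthesized formula built from $0$, $1$, $\lnot$, $\land$, and $\lor$. The question is whether it is true.
\end{definition}

\begin{fact}[\cite{bus87,bcgr92}]\label{fact:complete}
The problems of Definitions~\ref{def:arith} and~\ref{def:bool} are complete for $\NC^1$ under $\TC^0$ many-one reductions.
\end{fact}

Buss proves this for Boolean formulas, and he places all parenthesis languages in $\NC^1$. The arithmetic problem becomes a parenthesis language once the values are substituted. It is hard because $1-x$ and $xy$ express $\lnot$ and $\land$.

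\subsection{Hardness Results}\label{sec:hardres}

Let $\mathcal L$ be either of the two problems.

\begin{theorem}\label{thm:iff}
The following are equivalent: (a) $\mathcal L\in\rope[1]$; (b) $\TC^0=\NC^1$; (c) $\mathcal L\in\rope_4[1]$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, both (a) and (c) say that $\mathcal L\in\TC^0$. By Fact~\ref{fact:complete} and the inclusion $\TC^0\subseteq\NC^1$, this is equivalent to (b).
\end{proof}

The implication from (a) to (b) is the hardness result of~\cite{cll24}. The implication from (b) to (c) shows that an unconditional version of that result would separate $\TC^0$ from $\NC^1$, even if it covered only one head of dimension $4$.

\begin{theorem}\label{thm:sublog}
Unconditionally, $\mathcal L$ is recognized by a uniform family of plain $\rope$-based Transformers with $\poly(n)$ precision, hidden dimension $4$, and $O(\log n/\log\log n)$ layers.
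\end{theorem}
\begin{proof}
Every language in $\NC^1$ has uniform polynomial-size circuits of unbounded fan-in and depth $O(\log n/\log\log n)$; see~\cite{csv84}, and~\cite[Chapter 5]{imm99} for the uniform version. Now apply Fact~\ref{fact:complete} and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At polynomial precision, the number of layers of a $\rope$-based Transformer is the same resource as the depth of a polynomial-size threshold circuit, up to a constant factor. Width beyond $4$, padding, and the choice of mask do not change the class of languages. In particular, the $\TC^0$ bound of~\cite{cll24} is attained, and the assumption behind its hardness results is necessary.

\section{Discussion}\label{sec:discussion}

Our result concerns expressivity in the floating-point model. The construction relies on rounding and on very long weights, so it does not apply to exact real arithmetic, to practical word sizes, or to what training can find. We did not optimize the exponent in $p=O(S^8)$, and we did not treat architectures that force a normalization into every sublayer. Two questions remain open. Does hidden dimension $2$ suffice? Can every language in $\TC^0$ be recognized without padding by one set of weights for all lengths, with only the precision growing?

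\begin{thebibliography}{SMCS26}
\small

\bibitem[AST26]{ast26} A. Altabaa, T. Schnabel, and K. Tomlinson. Putting transformer theories to the test. arXiv:2610.32104.

\bibitem[BCGR92]{bcgr92} S. Buss, S. Cook, A. Gupta, and V. Ramachandran. An optimal parallel algorithm for formula evaluation. \emph{SIAM J. Comput.}, 21(4), 1992.

\bibitem[BIS90]{bis90} D. A. M. Barrington, N. Immerman, and H. Straubing. On uniformity within $\NC^1$. \emph{J. Comput. Syst. Sci.}, 41(3), 1990.

\bibitem[BT94]{bt94} R. Beigel and J. Tarui. On ACC. \emph{Computational Complexity}, 4, 1994.

\bibitem[Bus87]{bus87} S. Buss. The Boolean formula value problem is in ALOGTIME. In \emph{STOC}, 1987.

\bibitem[Chi24]{chi24} D. Chiang. Transformers in uniform $\TC^0$. arXiv:2409.13629.

\bibitem[CLL+24]{cll24} B. Chen, X. Li, Y. Liang, J. Long, Z. Shi, and Z. Song. Circuit complexity bounds for RoPE-based Transformer architecture. arXiv preprint, November 2024.

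\bibitem[CSV84]{csv84} A. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.}, 13(2), 1984.

\bibitem[HAB02]{hab02} W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 65(4), 2002.

\bibitem[Imm99]{imm99} N. Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem[JSLC26]{jslc26} S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909.

\bibitem[LK25]{lk25} C. London and V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv preprint, 2025.

\bibitem[LLZM24]{llzm24} Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. In \emph{ICLR}, 2024.

\bibitem[LSH+26]{lsh26} X. Li, Z. Sha, S. Huang, X. Yang, and Z. Zhou. Rotary Transformers recognize no new regular languages. arXiv:2612.47198.

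\bibitem[LZ08]{lz08} K. L\"urwer-Br\"uggemeier and M. Ziegler. On faster integer calculations using non-arithmetic primitives. In \emph{Unconventional Computation}, 2008.

\bibitem[Mah53]{mah53} K. Mahler. On the approximation of $\pi$. \emph{Indag. Math.}, 15, 1953.

\bibitem[MS23a]{ms23} W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. \emph{TACL}, 11, 2023.

\bibitem[MS23b]{ms23b} W. Merrill and A. Sabharwal. A logic for expressing log-precision transformers. In \emph{NeurIPS}, 2023.

\bibitem[MS25]{ms25} W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. In \emph{NeurIPS}, 2025.

\bibitem[PPH26]{pph26} S. Park, Y. Park, and G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450.

\bibitem[SAL+24]{rope24} J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. \emph{Neurocomputing}, 568, 2024.

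\bibitem[SMCS26]{smcs26} A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. In \emph{ICML}, 2026. arXiv:2605.30523.

\bibitem[Tod91]{tod91} S. Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.}, 20(5), 1991.

\bibitem[Vol16]{vol16} S. Volkov. Finite bases with respect to the superposition in classes of elementary recursive functions. Dissertation, arXiv:1611.04843.

\bibitem[VSP+17]{vsp17} A. Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}

We first show that the frequency $1$ separates positions. We use Mahler's theorem~\cite{mah53}, which states that $|\pi-a/b|>b^{-42}$ for all positive integers $a,b$ with $b\ge2$.

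\begin{lemma}[Separation of cosines]\label{lem:cos}
For distinct $i,j\in\{0,\dots,n\}$, we have $|\cos i|\ge\delta$ and $|\cos i-\cos j|\ge\delta$.
\end{lemma}
\begin{proof}
Let $k\in[2n]$, and let $b\le2n$ be the integer nearest to $k/\pi$. If $b\ge2$, Mahler's theorem gives $|k-b\pi|>b^{-41}\ge(2n)^{-41}$. If $b\le1$, then $|k-b\pi|\ge\pi-3\ge(2n)^{-41}$. Since $|k-b\pi|\le\pi/2$, in both cases
\[
|\sin k|\ge|k-b\pi|/2\ge(2n)^{-42}.
\]
Using $|\sin(k/2)|\ge|\sin k|/2$, we obtain
\[
|\cos i-\cos j|=2\Big|\sin\frac{i+j}2\,\sin\frac{i-j}2\Big|\ge\frac12(2n)^{-84}\ge\delta .
\]
Finally, $\cos0=1$, and $|\cos i|\ge|\sin2i|/2\ge\delta$ for $i\in[n]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We use attention with $W_Q=\delta(\zeta e_2+e_3)e_1^\top$ and $W_K=e_1e_1^\top$, followed by $\Round[L,0;0,0]$. Consider position $i$ with symbol $\sigma$. Its score at every position $j\ne0$ is exactly $0$. Its score at position $0$ is, up to an error $O(u)$,
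\[
t:=\delta(1+\zeta\sigma)\cos i,\qquad|t|\le2\delta .
\]
Let $\nu:=|V_i|-1$, which is $n$ without a mask and $i$ with the causal mask. The first column of the input is the indicator of position $0$. So the computed first entry of row $i$ depends on $w$ only through $\sigma$, and it equals $\alpha+O(u)$, where
\[
1/\alpha=1+\nu e^{-t}\in[1,3n].
\]
By Lemma~\ref{lem:round}, the layer outputs $(\ell(i,\sigma),0,1,0)$, where $\ell(i,\sigma)$ is an integer within $1/2+O(uL)\le1$ of $L\alpha$. Since $2\le L\alpha\le L$, we have $1\le\ell(i,\sigma)\le H$. So the row holds this integer.

Now take a different pair $(i',\sigma')$, with corresponding values $t',\nu',\alpha'$. We claim that
\[
|1/\alpha-1/\alpha'|\ge\zeta\delta^2/2 .
\]
If $\nu\ne\nu'$, the difference is at least $1/2$. This is because $|\nu e^{-t}-\nu|\le4n\delta\le1/4$, and likewise for $\nu'$.

Suppose that $\nu=\nu'$. Then $\nu\ge1$, since only the pair $(0,0)$ can have $\nu=0$. If $i\ne i'$, Lemma~\ref{lem:cos} gives $|t-t'|\ge\delta(\delta-2\zeta s)\ge\delta^2/2\ge\zeta\delta^2$. If $i=i'$, it gives $|t-t'|\ge\delta\zeta|\cos i|\ge\zeta\delta^2$. In both cases the claim follows from $|e^{-t}-e^{-t'}|\ge|t-t'|/2$.

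Consequently $|\alpha-\alpha'|\ge\zeta\delta^2/(18n^2)\ge\zeta\delta^3=4/L$, and the two labels differ by at least $2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:complexity}}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Write $y_j:=X_{j,3}$. The exact score of position $i$ at position $j$ is $\kappa y_iy_j\cos(j-i)$. For $j\ne i$, Lemma~\ref{lem:cos} gives $\cos(j-i)\le1-\delta$. So the score at $i$ exceeds the score at $j$ by at least
\[
\kappa y_i\,a\big((1-\delta/4)-(1+\delta/4)(1-\delta)\big)\ge\kappa y_ia\delta/2\ge\kappa\delta/4=4p .
\]
We have $\kappa\le2p\cdot2^{p/4}$. Hence each score is computed with error $O(u\kappa)\le1$, and the computed scores have absolute value at most $2^{p/2}$. By Fact~\ref{fact:float},
\[
0<A_{i,j}\le2e^{2-4p}A_{i,i}\le2^{-3p}A_{i,i}\qquad(j\ne i).
\]
Under both masks $i\in V_i$. The other terms contribute $O(n\,2^p\,2^{-3p})A_{i,i}=O(u)A_{i,i}$ to the numerator and to the denominator. So the computed numerator in column $k$ is $A_{i,i}\big(X_{i,k}+O(u(|X_{i,k}|+1))\big)$, and the computed denominator is $A_{i,i}(1+O(u))$. Dividing gives the claim.
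\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Take $W_Q=W_K=0$, so that all $A_{i,j}$ equal the same positive number. Row $i$ becomes the average of the rows in $V_i$. The error is $O(uG)$ in the first entry and $O(uG/H)$ in the second, and the third entry is exactly $1$.

Apply $\Round[n+1,-(n+1)H;0,0]$. By Lemma~\ref{lem:round} with $M=O(nG)$, row $i$ becomes $(k,0,1,0)$, where $k$ is an integer within $1/2+O(unG)<1$ of
\[
\frac{n+1}{|V_i|}\sum_{j\in V_i}x_j .
\]
This number has absolute value at most $H/2$, so the row holds $k$. For $i=n$ we have $|V_n|=n+1$ under both masks. The number is then the integer $\sum_jx_j$, and $k$ equals it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a uniform family. Consider the function that takes the description of a member, an index $l$, and a state $X$, and returns $g_l(\Attn_l(X))$. It computes the rotations, the scores, their exponentials, the two sums, the quotients, and then $g_l$. This is a constant number of rounds, each consisting of polynomially many parallel operations from Fact~\ref{fact:float} or Definition~\ref{def:tf}. So the function is in $\TC^0$. The same holds for the embedding, for $g_0$, and for the final sign test.

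Every state is encoded by the same number $O(ndp)$ of bits. We may therefore chain $m$ copies of one constant-depth circuit for this function, with the description and the index $l$ hard-wired into copy $l$. The result has polynomial size and depth $O(m+1)$. The constants come from the uniformity of the Transformer family, and the wiring inside each copy is $\dlogtime$-uniform. Hence the description of the whole circuit is a $\TC^0$ function of $1^n$. Padding only adds polynomially many constant rows to the initial state, and the argument is unchanged.
\end{proof}

\end{document}
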